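# Hereditary Gaps in Reward-Free Exploration for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap-dependent unsupervised exploration assumes that every candidate reward has sub-optimality gap at least $\rho$. Its existing analysis uses only the gap of the reward that is revealed, and pays at least $S^2$ when that reward is chosen after seeing the data. We ask whether the gaps of the tasks that are never revealed are worth anything. We show that they remove a factor of $S$ whenever the reward class is *hereditary*, that is, closed under deleting reward components. The class of all winning conditions of a game is an example. In a Markov decision process with $S$ states, $A$ actions and horizon $H$, and for $\rho\le1$, we show that $\widetilde O(H^4SA/(\rho^3\epsilon))$ episodes give $\epsilon$-optimal policies for all rewards of such a class simultaneously, although there may be exponentially many. The planner solves only tasks with few components and answers the rest by recursive majority votes. A lower bound built from expander codes shows that, for large $S$, the rate is optimal in all five parameters up to logarithmic factors. Without heredity, $\Omega(H^2S^2A/(\rho\epsilon))$ episodes can be necessary.

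## 1 INTRODUCTION

In unsupervised reinforcement learning, an agent explores without rewards and must later plan for a reward from a class $\mathcal R$. If the reward is independent of the data, the problem is *task-agnostic exploration* (TAE), and its cost is linear in the number of states $S$ (Zhang et al., 2020). If the reward may depend on the data, the problem is *reward-free exploration* (RFE), and its cost is quadratic in $S$ (Jin et al., 2020).

Wu, Braverman and Yang (2022) introduced a *reward-agnostic gap parameter*: a number $\rho$ that lower bounds the minimum sub-optimality gap of every reward in $\mathcal R$. They showed that it improves the dependence on the accuracy from $1/\epsilon^2$ to $1/\epsilon$. For RFE their bound is
$$\widetilde O\Big(\frac{H^3S^2A}{\rho\epsilon}+\frac{H^4S^3A}{\epsilon}\Big)$$
episodes. The assumption covers the whole class, but the proof for a given reward uses only that reward's gap.

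**An Example.** Their motivating example is a board game whose winning rule, one of three, is announced after exploration. Suppose instead that *any* set of final positions may be declared winning, and that all these rules have gap $\rho$. There can now be $2^{\Theta(S)}$ tasks, so a union bound costs a full factor of $S$. The assumption has also become a statement about exponentially many tasks, almost none of which will be requested.

**The Question.**

> *Do the gaps of tasks that are never revealed make exploration cheaper?*

**A Case Study on a One-Move Game.** There are two actions. With probability $3/4$, either one leads to a uniformly random position from a large set. Otherwise, action 1 leads to a special position $\star$ and action 2 loses. Under every winning rule, the actions tie or differ by $1/4$.

Suppose the agent has far fewer samples than there are positions. An adversary declares as winning the position $\star$ and all positions seen only after action 2. The empirical values are then about $1/4$ and $3/4$, so planning in the empirical model picks the wrong action. Yet the smaller task $\{\star\}$ has the same optimal action and is solved from constantly many samples. We show that small tasks always contain the answer.

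**Our Contributions.** We determine the sample complexity of gap-dependent RFE for hereditary classes on large state spaces.

- $\widetilde O(H^4SA/(\rho^3\epsilon))$ episodes suffice when $\rho\le1$ (Theorem 1). To our knowledge, all earlier bounds that apply to these classes are at least quadratic in $S$.
- This rate is optimal up to logarithmic factors when $S\gtrsim(H/\rho)^7$ (Theorem 2). In particular, the exponent of $1/\rho$ is exactly three.
- For a class that is not hereditary, $\Omega(H^2S^2A/(\rho\epsilon))$ episodes can be necessary (Theorem 3). Adding tasks to $\mathcal R$ can therefore make the problem easier, because each new task brings its own gap promise.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbols $\lesssim,\gtrsim$ hide absolute constants. The symbol $\widetilde O$ also hides logarithms, including that of the number of reward components.

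## 2 PROBLEM SETUP

**Finite-Horizon MDP.** The Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, a fixed initial state $x_1$, and an unknown stationary kernel $\mathbb P$. We write $\mathbb Pf(x,a)=\sum_y\mathbb P(y\mid x,a)f(y)$. For a reward $r_h(x,a)\in[0,1]$, the optimal values satisfy
$$Q^*_h=r_h+\mathbb PV^*_{h+1},\qquad V_h^*(x)=\max_aQ^*_h(x,a),\qquad V^*_{H+1}=0.$$

**Gap-Dependent Reward-Free Exploration.** The agent knows $\mathcal R$ and a number $\rho>0$. As in Wu et al. (2022), it is promised that
$$V_h^*(x)-Q_h^*(x,a)\in\{0\}\cup[\rho,\infty)\quad\text{for all }r\in\mathcal R\text{ and all }h,x,a.\tag{1}$$
It explores for a fixed number of episodes and outputs a planner, which is a map from rewards to policies. The algorithm is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, the planner's policy is $\epsilon$-optimal at $x_1$ for every $r\in\mathcal R$ at once.

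**Hereditary Classes.** Let $\phi^1,\dots,\phi^d$ be nonnegative reward functions, called *components*, and put $r^W=\sum_{i\in W}\phi^i$. A class is *hereditary* if it equals $\{r^W:W\in\mathcal W\}$ for a family $\mathcal W\subseteq2^{[d]}$ that is closed under taking subsets.

We write $V^W,Q^W$ for the optimal values of $r^W$, and $V^{W,\pi}$ for the value of a policy $\pi$. A *value bound* is a known number $B$ with $V^W_h(x)\le B$ for all $W\in\mathcal W$, $h$ and $x$. The choice $B=H$ is always valid, and we assume $\rho\le B$. Two examples are:

- *All winning conditions.* Component $\phi^i$ pays 1 for being in the $i$-th goal state at the step when the game ends. Here $d\le S$ and $B=1$.
- *All binary rewards.* The components are the indicators of triples $(h,x,a)$. Here $d=HSA$ and $B=H$.

## 3 A SAMPLE-EFFICIENT ALGORITHM

Given $K$ and $\delta$, set
$$s=\lfloor B/\rho\rfloor,\quad M=(d+1)^{2s},\quad \iota=\log\frac{5HSAK}{\delta},\quad n=\frac{16B}{\rho}(\iota+\log M)+3H\iota,\quad \alpha_t=\frac{H+1}{H+t}.$$
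Call $W\in\mathcal W$ *small* if $|W|\le2s$. There are at most $M$ small tasks.

> **Algorithm 1 (Exploration).**
> 1. Set $\bar Q_h\equiv\bar V_h\equiv1$ for $h\le H$ and $\bar V_{H+1}\equiv0$. Set all counts to zero.
> 2. For $k=1,\dots,K$, play the policy $\bar\pi^k$ that is greedy for the current $\bar Q$. After a transition $(x,a,x')$ at step $h$, increment $N(x,a)$ and $N_h(x,a)$, put $t=N_h(x,a)$, and update
> $$b=\frac n{N(x,a)}+\frac{2H\iota}t,\qquad \bar Q_h(x,a)\leftarrow(1-\alpha_t)\bar Q_h(x,a)+\alpha_t\big(b+\bar V_{h+1}(x')\big),$$
> $$\bar V_h(x)\leftarrow\bar V_h(x)\wedge\max_{a'}\bar Q_h(x,a').$$
> 3. Freeze the counts, and play each $\bar\pi^k$ eight more times.
> 4. Let $\widehat{\mathbb P}(\cdot\mid x,a)$ be the empirical law of the first $N(x,a)$ transitions from $(x,a)$ in step 3. If there are too few, or if $N(x,a)\le n$, use any distribution.

> **Algorithm 2 (Planning).** Given $W\in\mathcal W$, compute a $0/1$ table $\hat f^W$ recursively, storing every table computed.
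> 1. If $W$ is small, solve $\hat Q_h=B\wedge(r^W_h+\widehat{\mathbb P}\hat V_{h+1})$, $\hat V_h=\max_a\hat Q_h$, $\hat V_{H+1}=0$. Set $\hat f^W_h(x,a)=\mathbf 1\{\hat V_h(x)-\hat Q_h(x,a)<\rho/2\}$.
> 2. Otherwise, let $\hat f^W$ be the entrywise majority of the tables $\hat f^{W\setminus\{i\}}$, where $i$ ranges over the $2s+1$ smallest elements of $W$.
> 3. Return the policy $\pi^W$ that plays an action with $\hat f^W_h(x,a)=1$, or any action if there is none.

The explorer is assembled from known parts. It uses the Q-learning update of Jin et al. (2018), inverse-count bonuses (Ménard et al., 2021; Ridel and Cohen, 2026), and the replay step of Chen and Zhang (2026).

The saving comes from the planner. It never evaluates a large task in the empirical model, so an adversary can exploit the sampling noise only through the $M$ small tasks. The majority recursion is the one that Gopalan et al. (2016) use to reconstruct Boolean functions of low sensitivity.

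## 4 THEORETIC RESULTS

### 4.1 Upper and Lower Bounds

**Theorem 1 (An upper bound).** *Let $\mathcal R$ be hereditary, with $d$ components and value bound $B$, and suppose (1) holds. After the $9K$ episodes of Algorithm 1, with probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
$$V_1^W(x_1)-V_1^{W,\pi^W}(x_1)\lesssim\Big(\frac{B^4SA}{\rho^3K}+\frac{B^2H^2SA}{\rho K}\Big)\log(eHK)\,\log\frac{5dHSAK}\delta .$$

**Theorem 2 (A lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $B\ge1$ be an integer, and let*
$$\rho\le1\wedge cB,\qquad\epsilon\le cB,\qquad A\ge2,\qquad S\ge C(B/\rho)^7,\qquad H\ge B+\log_2S+C.$$
*There is a hereditary class of binary rewards, with $d\le S$, such that any algorithm that is $(\epsilon,1/3)$-PAC on all MDPs satisfying (1) with value bound $B$ uses at least*
$$c\cdot\frac{B^4SA}{\rho^3\epsilon}$$
*episodes. For $B=1$, the class consists of all winning conditions on $d$ goal states.*

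**Remark 1.** The first term of Theorem 1 dominates when $\rho\le B/H$. Take $B=H$ in Theorem 1 and $B=\lfloor H/2\rfloor$ in Theorem 2. In the range of Theorem 2, the minimax number of episodes is then
$$\widetilde\Theta\Big(\frac{H^4SA}{\rho^3\epsilon}\Big).$$
For winning conditions it is $\widetilde\Theta(SA/(\rho^3\epsilon))$, provided $H\le1/\rho$ up to logarithmic factors.

**Remark 2.** The TAE rate of Wu et al. (2022) scales as $1/(\rho\epsilon)$, and $\log M$ scales as $1/\rho$. One might therefore expect $1/(\rho^2\epsilon)$. Theorem 2 shows why a third factor appears: failing to resolve a gap of $\rho$ on small tasks can cost order $B$ on a large one. The lower bound holds even when $\epsilon$ is much larger than $\rho$.

**Proof Sketch of Theorem 1.** The expected rewards that a policy collects from the components of $W$ sum to at most $B$. Under (1), deleting a component changes whether an action is optimal only if that component contributes at least $\rho$. So at most $s$ deletions matter, and the majority of $2s+1$ deletions is correct. Exploration ensures that all small tasks are solved exactly, except at states that every policy reaches rarely. At all other states the votes are exact too. Appendix A gives the proof.

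**Proof Sketch of Theorem 2.** Let $k\asymp B/\rho$. One of $\Theta(SA)$ state-action pairs hides a codeword $v$ of length $k$ and a sign vector $\sigma$ of length $k^3$. Detecting this pair takes order $k^3$ visits to it. A task encodes guesses for $v$ and $\sigma$, and if both are right, the pair has an advantage of order $B$.

The difficulty is to satisfy (1) for *every* subset of goals. We use an expander code, whose near-codewords form separated clusters. This makes the advantage jump across $(-\rho,\rho)$ as the guess for $v$ changes. The guess for $\sigma$ affects the size of the advantage but never its sign. Appendix B gives the proof.

### 4.2 Comparison with General Classes and with a Simulator

A uniform gap alone does not remove the second factor of $S$. The next bound combines the packing idea of Jin et al. (2020) with the rarely reached states of Wu et al. (2022).

**Theorem 3 (General classes).** *Let $S$ exceed an absolute constant, and let $A\ge2$, $H\ge2\log_2S$, $\rho\le1/36$ and $\epsilon\le\rho/3$. There is a finite class, whose rewards take four nonzero values, for which any algorithm that is $(\epsilon,1/3)$-PAC under (1) uses $\Omega(H^2S^2A/(\rho\epsilon))$ episodes.*

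Close this class under setting reward entries to zero. The result is hereditary with $d\le4HSA$. When $S\gg H^2/\rho^2$, up to logarithms, the larger class needs fewer episodes than the original one.

With a simulator, all tasks can be solved exactly.

**Theorem 4 (MDP with a simulator).** *In the setting of Theorem 1, form $\widehat{\mathbb P}$ from $N>512H(B/\rho)^2\log(2HSAM/\delta)$ samples of each pair, so that $\widetilde O(HB^3SA/\rho^3)$ samples suffice in total. With probability at least $1-\delta$, Algorithm 2 returns an optimal policy for every $W\in\mathcal W$. In the setting of Theorem 2, $\Omega(B^3SA/\rho^3)$ simulator calls are necessary.*

Both theorems are proved in Appendix C.

## 5 ADDITIONAL DISCUSSIONS

**The Gap Assumption.** Condition (1) is strong for a hereditary class. For binary rewards, it holds with $\rho=2^{-j}$ if the only randomness is at most $j$ fair coin tosses along any path. It does not force sparse or cheaply learnable transitions, as the one-move game shows.

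**Running Time.** For large $W$, each set visited by Algorithm 2 consists of $2s$ elements together with a final segment of $W$. Planning therefore takes time $(d+1)^{2s+1}\,\mathrm{poly}(S,A,H,d)$. This is polynomial for winning conditions with a constant gap. We do not know whether time polynomial in $B/\rho$ is possible at the same sample size.

**Remaining Regimes.** We have not determined the rate for $S\ll(B/\rho)^7$. We also do not know whether the second term of Theorem 1 is needed when $\rho\gg B/H$. The two simulator bounds differ by a factor of $H$.

## 6 RELATED WORKS

**Exploration with Gaps.** Gap-dependent regret for a single observed reward is studied by Simchowitz and Jamieson (2019) and Chen et al. (2025), among others. The closest work to ours is Wu et al. (2022), from which we take the model, condition (1), and the use of rarely reached states in lower bounds.

**Exploration for Many Rewards.** Without gaps, RFE has rate $H^2S^2A/\epsilon^2$ for stationary kernels (Jin et al., 2020; Zhang et al., 2021). For time-dependent kernels the rate is $H^3S^2A/\epsilon^2$ (Ménard et al., 2021; Ridel and Cohen, 2026). Small reward classes are treated by Zhang et al. (2020) and Li et al. (2024). For a known finite class and time-dependent kernels, Chen and Zhang (2026) establish the rate $H^3SA\,(\log|\mathcal R|\wedge S)/\epsilon^2$. All these bounds are at least quadratic in $S$ when $\log|\mathcal R|\gtrsim S$.

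**Sensitivity and Task Composition.** Gopalan et al. (2016) showed that a Boolean function of sensitivity $s$ is determined by a Hamming ball of radius $2s$. We apply their argument to deletions only, since optimal actions can be sensitive to many insertions. Our sensitivity bound combines (1) with the self-bounding property of maxima of nonnegative additive functions (see Vondrák, 2010).

Nangue Tasse et al. (2020) compose solutions of goal-set tasks in deterministic MDPs. Terrés-Caballero and van Hoof (2026) show that a stochastic MDP can require a different action for every goal set. Lemma 1 below gives an exact composition rule for stochastic MDPs that satisfy (1).

## 7 CONCLUSION

A gap shared by a hereditary class of rewards forces the optimal actions of all tasks to be determined by those of tasks with at most $2B/\rho$ components. This makes reward-free exploration linear in the number of states. The price is a cubic dependence on $1/\rho$, which no algorithm can avoid on large state spaces.

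## A PROOF OF THE UPPER BOUND (THEOREM 1)

**Preliminaries.** Dividing the rewards and $\rho$ by $B$ does not change the behaviour of either algorithm. We therefore assume $B=1$ and $\rho\le1$. Let $f^W_h(x,a)=\mathbf 1\{Q_h^W(x,a)=V_h^W(x)\}$.

**Lemma 1 (Few deletions matter).** *Fix $W\in\mathcal W$ and $(h,x,a)$. At most $s$ elements $i\in W$ have $f_h^{W\setminus\{i\}}(x,a)\ne f_h^W(x,a)$. Hence $f^W$ is the entrywise majority of $f^{W\setminus\{i\}}$ over any $2s+1$ elements $i\in W$.*

*Proof.* We omit $h,x,a$. Let $i$ be such an element and put $W'=W\setminus\{i\}$. Optimal values are monotone in $W$, and (1) holds for both $W$ and $W'$.

Suppose $a$ is optimal for $W$. Then it is not optimal for $W'$, so
$$Q^{W'}\le V^{W'}-\rho\le V^W-\rho=Q^W-\rho .$$
Fix a policy, not depending on $i$, that starts with $a$ and attains $Q^W$. Let $\mu_j\ge0$ be its expected reward from $\phi^j$. The same policy shows $Q^{W'}\ge Q^W-\mu_i$, so $\mu_i\ge\rho$. Since $\sum_{j\in W}\mu_j\le1$, at most $s$ elements qualify.

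Suppose $a$ is not optimal for $W$. Then $V^{W'}=Q^{W'}\le Q^W\le V^W-\rho$. The same argument applies to a policy attaining $V^W$. ∎

Let $N(x,a)$ denote the frozen counts. Define $c(x,a)=1\wedge(n/N(x,a))$, with $n/0=\infty$, and
$$U_h(x)=1\wedge\max_a\big(c(x,a)+\mathbb PU_{h+1}(x,a)\big),\qquad U_{H+1}=0.$$
The function $U$ measures how much poorly sampled territory is reachable from a state. Put $\lambda=\rho/8$. For each small task $T$, define the error envelope
$$E_h^T=\lambda\big(2V^T_h-(V^T_h)^2\big)+4U_h-U_h^2 .$$

Let $\bar Q^k,\bar V^k$ be the tables at the start of episode $k$, and let $b_h^k$ be the bonus used at step $h$ of that episode. Put $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. These weights satisfy (Jin et al., 2018, Section 4 and Lemma 4.1)
$$\sum_{i\le t}\alpha_t^i=1,\qquad \alpha^i_t\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.\tag{2}$$

Define the monotone operator $\mathbb Lg=-\log\mathbb Pe^{-g}$. If the $i$-th visit to $(h,x,a)$ in step 2 occurs in episode $k$, set
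$$\xi_i=\mathbb L\bar V^k_{h+1}(x,a)-\bar V^k_{h+1}(x^k_{h+1}).$$
Set $\xi_i=0$ if there is no such visit.

We generate step 3 from an independent list of i.i.d. next states for each pair. Let $\widetilde{\mathbb P}(\cdot\mid x,a)$ be the empirical law of the first $N(x,a)$ entries of that list. Variances below are taken under $\mathbb P(\cdot\mid x,a)$. Consider three events.

- $G_1$: $\sum_{i\le t}\alpha_t^i\xi_i\le2H\iota/t$ for all $(h,x,a)$ and all $t\le K$.
- $G_2$: each pair with $N(x,a)>n$ is visited at least $N(x,a)$ times in step 3. Then $\widehat{\mathbb P}=\widetilde{\mathbb P}$ at these pairs.
- $G_3$: for each pair with $N(x,a)>n$, each small $T$, each $h$, and both functions $g=\pm V^T_{h+1}+E^T_{h+1}$,
$$(\widetilde{\mathbb P}-\mathbb P)g(x,a)\le\tfrac\lambda4\operatorname{Var}(g)+2c(x,a).$$

**Lemma 2 (Good events).** $\Pr(G_1\cap G_2\cap G_3)\ge1-\delta$.

*Proof.* For $G_1$, the variable $e^{\xi_i}$ has conditional mean one. By Jensen's inequality, $e^{\theta\xi_i}$ has conditional mean at most one for $\theta\in[0,1]$. Fix $t$ and take $\theta_i=t\alpha_t^i/(2H)$, which is at most one by (2). Markov's inequality for $\exp(\sum_i\theta_i\xi_i)$ and a union bound give $\Pr(G_1^c)\le HSAKe^{-\iota}$.

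For $G_2$, fix a pair. Let $\mu$ be the sum over $k$ of its expected number of visits under $\bar\pi^k$, and let $N'$ be its count in step 3. Any random $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply these conditionally to the per-episode counts divided by $H$. Except with probability $2e^{-\iota}$, we get
$$N\le2\mu+H\iota,\qquad N'\ge4\mu-H\iota.$$
Then $N'\ge2N-3H\iota$, which is at least $N$ when $N>n$.

For $G_3$, condition on step 2. This fixes $N$ and $g$, and the range of $g$ has length at most 5. Chernoff's method with parameter $\lambda/4$, using $e^z\le1+z+z^2$ for $z\le1$, gives
$$(\widetilde{\mathbb P}-\mathbb P)g\le\frac\lambda4\operatorname{Var}(g)+\frac{4(\iota+\log M)}{\lambda N}$$
except with probability $e^{-\iota}/M$. The last term is at most $2n/N=2c$.

The total failure probability is at most $(HSAK+2SA+2HSA)e^{-\iota}\le\delta$. ∎

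**Planning Phase.**

**Lemma 3 (Exact decisions).** *On $G_2\cap G_3$, if $U_h(x)<\rho/32$, then $\hat f_h^W(x,\cdot)=f_h^W(x,\cdot)$ for every $W\in\mathcal W$.*

*Proof.* Fix a small task and drop its superscript. We prove by backward induction on $h$ that
$$|\hat Q_h(x,a)-Q_h(x,a)|\le E_h(x)\quad\text{for all }x,a.\tag{3}$$
This implies $|\hat V_h-V_h|\le E_h$, which also holds trivially at step $H+1$.

If $U_h(x)=1$, then $E_h(x)\ge3$ and (3) holds. Otherwise every $a$ satisfies $c(x,a)+\mathbb PU_{h+1}(x,a)\le U_h(x)<1$. In particular $N(x,a)>n$.

Write $V,U,E$ for the functions at step $h+1$. The induction hypothesis gives
$$\pm(\widehat{\mathbb P}\hat V_{h+1}-\mathbb PV)\le\mathbb PE+(\widehat{\mathbb P}-\mathbb P)(\pm V+E).$$
We bound the two terms on the right. On $[0,1]$, the map $2v-v^2$ is increasing and the map $4u-u^2$ has slope at least 2. Since $\mathbb PV\le V_h(x)$ and $\mathbb PU\le U_h(x)-c$,
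$$\begin{aligned}\mathbb PE&=\lambda\big(2\mathbb PV-(\mathbb PV)^2-\operatorname{Var}(V)\big)+4\mathbb PU-(\mathbb PU)^2-\operatorname{Var}(U)\\&\le E_h(x)-2c-\lambda\operatorname{Var}(V)-\operatorname{Var}(U).\end{aligned}$$
The function $\pm V+E$ is a $(1+2\lambda)$-Lipschitz function of $V$ plus a 4-Lipschitz function of $U$. As $\lambda\le1/8$, its variance is at most $4\operatorname{Var}(V)+32\operatorname{Var}(U)$. So $G_2\cap G_3$ gives
$$(\widehat{\mathbb P}-\mathbb P)(\pm V+E)\le\lambda\operatorname{Var}(V)+\operatorname{Var}(U)+2c .$$
The two bounds sum to $E_h(x)$. Truncating $\hat Q_h$ at 1 cannot increase its distance from $Q_h\le1$. This proves (3).

Now suppose $U_h(x)<\rho/32$. Then $E_h(x)\le\lambda+4U_h(x)<\rho/4$, so each estimated gap at $(h,x)$ has error less than $\rho/2$. By (1), the table of every small task is correct there. Lemma 1 and induction on $|W|$ extend this to all of $\mathcal W$. ∎

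**Exploration Phase.**

**Lemma 4 (Coverage).** *On $G_1$, $\;U_1(x_1)\lesssim SA(n+H^2\iota)\log(eHK)/K$.*

*Proof.* Let $g_h=\bar V_h^{K+1}\in[0,1]$ be the final table. After $t\ge1$ visits to $(h,x,a)$, in episodes $k_1,\dots,k_t$,
$$\bar Q_h(x,a)=\sum_{i\le t}\alpha^i_t\big(b_h^{k_i}+\bar V^{k_i}_{h+1}(x_{h+1}^{k_i})\big).\tag{4}$$
Each of these bonuses is at least $c(x,a)+2H\iota/t$, and $\bar V^k\ge g$ for all $k$. So on $G_1$, the value (4) is at least $c(x,a)+\mathbb Lg_{h+1}(x,a)$. The tables start at 1, hence
$$g_h(x)\ge1\wedge\big(c(x,a)+\mathbb Lg_{h+1}(x,a)\big)\quad\text{for all }a.\tag{5}$$

We claim that $U_h\le e-e^{1-g_h}$. This holds at step $H+1$, and it holds wherever $g_h(x)=1$. If $g_h(x)<1$, then (5) gives $\mathbb Pe^{-g_{h+1}}\ge(1+c)e^{-g_h(x)}$ for each action. By backward induction,
$$c+\mathbb PU_{h+1}\le c+e-(1+c)e^{1-g_h(x)}\le e-e^{1-g_h(x)} .$$
This proves the claim, and so $U_1(x_1)\le e\,g_1(x_1)$.

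Let $\Sigma_h=\sum_{k\le K}\bar V_h^k(x_h^k)$. Since play is greedy, $\bar V_h^k(x_h^k)\le\bar Q^k_h(x_h^k,a_h^k)$. First visits contribute at most $SA$ to $\Sigma_h$. For the other visits, use (4) and the last identity in (2). This gives
$$\Sigma_h\le SA+\Big(1+\frac1H\Big)\Big(\Sigma_{h+1}+\sum_kb_h^k\Big).$$
Therefore $Kg_1(x_1)\le\Sigma_1\le e\big(HSA+\sum_{h,k}b_h^k\big)$. Harmonic sums bound the total bonus by $SA(n+2H^2\iota)\log(eHK)$. ∎

**Proof of Theorem 1.** Work on $G_1\cap G_2\cap G_3$. Take any $W\in\mathcal W$ and run $\pi^W$ in a fresh episode. Let $\tau$ be the first step with $U_\tau(x_\tau)\ge\rho/32$, or $H+1$ if there is none. By Lemma 3, all actions before $\tau$ are optimal. Hence
$$V_1^W(x_1)-V_1^{W,\pi^W}(x_1)=\mathbb E\big[(V_\tau^W-V_\tau^{W,\pi^W})(x_\tau)\big]\le\Pr(\tau\le H).$$
The process $U_h(x_h)$ is a nonnegative supermartingale under every policy, so $\Pr(\tau\le H)\le32U_1(x_1)/\rho$. By Lemma 4 and the definition of $n$, the error is at most a constant times
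$$\frac{SA\log(eHK)}{\rho K}\Big(\frac{\log(d+1)}{\rho^2}+\frac\iota\rho+H^2\iota\Big).$$
To undo the normalization, replace $\rho$ by $\rho/B$ and multiply by $B$. ∎

## B PROOF OF THE LOWER BOUND (THEOREM 2)

**A Code.** We need an expander code (Sipser and Spielman, 1996) whose codewords have sub-Gaussian correlations.

**Lemma 5.** *There is an absolute constant $\gamma\in(0,1/3]$ such that the following holds for every large $k_0$. There are $k\in[k_0/4,k_0]$ and at most $2k$ monomials of degree at most 32 on $\{\pm1\}^k$, called checks, with the two properties below. Here $\nu(w)$ is the number of checks equal to $-1$ at $w$, and $\mathcal C=\{w:\nu(w)=0\}$.*

1. *If $w$ differs from some $v\in\mathcal C$ in $j\le\gamma k$ coordinates, then $\nu(w)\ge j$.*
2. *For independent uniform $v,v'\in\mathcal C$ and all real $\lambda$, $\;\mathbb Ee^{\lambda\langle v,v'\rangle}\le e^{2\lambda^2k}$.*

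*Proof.* Let each of $k_0$ variables throw 8 balls independently and uniformly into $m_0=\lfloor k_0/4\rfloor$ bins. If a set of $j$ variables occupies at most $6j$ bins, then at least $2j$ of its balls land in bins it already occupies. The probability that this happens for some set of size $j$ is at most
$$(ek_0/j)^j\,2^{8j}\,(8j/m_0)^{2j}\le(C_0j/k_0)^j$$
for an absolute constant $C_0$. For small $\gamma$, the sum over $1\le j\le\gamma k_0$ is below one. Fix an outcome with no such set. Then every set of $j\le\gamma k_0$ variables has exactly one ball in each of at least $4j$ bins.

Split the bins into groups of at most 32 balls, using at most $m_0+8k_0/32\le k_0/2$ groups. Each group defines a check, namely the product of the variables of its balls. Property 1 follows. The code is linear over $\mathbb F_2$ and has dimension at least $k_0/2$.

View the coordinates as linear forms on this code, with rank function $\operatorname{rk}$. Choose a set $Z$ of coordinates maximizing $|Z|-4\operatorname{rk}(Z)$. Comparison with the empty set gives $\operatorname{rk}(Z)\le k_0/4$. Fix the coordinates in $Z$ to $+1$ and delete them. The remaining code has dimension at least $k_0/4$, so its length $k$ is at least $k_0/4$. It has at most $2k$ checks and retains property 1.

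By maximality, each set $X$ of remaining coordinates has rank $\operatorname{rk}(X\cup Z)-\operatorname{rk}(Z)\ge|X|/4$ on the new code. Edmonds' theorem (1965) states that a finite family of vectors in which every subfamily $X$ has rank at least $|X|/4$ can be partitioned into four linearly independent sets.

The coordinatewise product of $v$ and $v'$ is uniform on $\mathcal C$, so within each part its entries are independent uniform signs. Let the parts have sizes $k_1,\dots,k_4$. Hölder's inequality gives
$$\mathbb Ee^{\lambda\langle v,v'\rangle}\le\prod_{l=1}^4\big(e^{8\lambda^2k_l}\big)^{1/4}=e^{2\lambda^2k}.\qquad∎$$

**Tasks and Features.** Set
$$m=k^3,\qquad\eta=\frac1{2k},\qquad t=\lfloor\gamma k/2\rfloor,\qquad\theta=1-\frac{3\gamma}2\ge\frac12.$$
There are $d=1+2k+2m$ goals, and $\mathcal W=2^{[d]}$. One goal is a switch, and $z\in\{0,1\}$ indicates whether it lies in $W$. The other goals index the coordinates of vectors $w^1,w^2\in\{\pm1\}^k$ and $y^1,y^2\in\{\pm1\}^m$. A coordinate is $+1$ exactly when its goal lies in $W$.

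Put $\nu=\nu(w^1)+\nu(w^2)$ and $\psi=(t-\nu)_+/k$. When $z=1$, define seven blocks of *features*. The first block is the single function
$$F_0=\eta\theta^3+(\nu-t)_+/k.$$
For each $g\in\{1,2\}$, there are three more blocks:
$$\big(w^g_iw^g_{i'}w^g_{i''}\big)_{i,i',i''\in[k]},\qquad\big(\psi\,y^g_jy^g_{j'}w^g_i\big)_{j,j'\in[m],\,i\in[k]},\qquad\big(\psi\,y^g_jy^g_{j'}\big)_{j,j'\in[m]}.\tag{6}$$
When $z=0$, every feature is defined to be zero.

The MDP has an absorbing sink $o$ with no reward. Every other state has a *scheduled step*, and each transition leads to $o$ or to a state scheduled one step later. Goal $i$ is a deterministic path of $B$ states that then enters $o$. Component $\phi^i$ pays 1 at each state of this path, but only at that state's scheduled step.

All values are therefore at most $B$. A state visited off schedule has value zero under every action, so (1) needs checking only on schedule. Let $V(x)$ denote the on-schedule optimal value of $x$ for the task $W$.

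**Lemma 6 (Realizing the features).** *There is an absolute constant $\kappa\in(0,1]$ and a construction with $O(k^7)$ further states in $O(1)$ layers such that, for every $W$:*

1. *each feature $F$ has two top-layer states $F^+,F^-$ with $V(F^+)-V(F^-)=\kappa B\,F$;*
2. *every nonzero gap at a state of the construction is at least $\kappa B/k$.*

*Proof.* We first compute the features by a layered network whose inputs are the indicators $\mathbf 1\{i\in W\}$. A unit is either a linear combination of units in the previous layer or the positive part of such a combination. There are no constant terms.

For an input $\xi$, the quantity $z-2(z-\xi)_+$ equals the associated sign if $z=1$, and zero if $z=0$. All later units depend only on these quantities and on $z$, so they vanish when $z=0$. When $z=1$, the input $z$ serves as the constant 1.

For $u\in\{\pm1\}$ and $f\in[-1,1]$,
$$uf=\tfrac12\big(|u+f|-|u-f|\big),\qquad\text{where }|a|=a_++(-a)_+ .$$
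This computes each check $\chi$ with $O(1)$ units. Next, $\nu/k=\sum_\chi(z-\chi)/(2k)$, where the sum is over at most $4k$ checks. The positive parts of $\pm(zt-\nu)/k$ give $\psi$ and $F_0$. Each feature in (6) needs at most three more multiplications by signs.

Copy values upward so that all features lie in the last layer. The network has $O(k^7)$ units and constant depth $D$. The absolute coefficients of each unit sum to at most a constant $\Lambda\ge1$. For every $W$, the argument of every positive part lies in $\frac1k\mathbb Z$.

We now give each unit $G$ in layer $l$ two states with
$$V(G^+)-V(G^-)=\Lambda^{-l}B\,G .$$
For an input, let $G^+$ be the first state of its goal path and let $G^-=o$.

For a unit with linear combination $\sum_ja_jG_j$, create states $L^+,L^-$. Under every action, $L^b$ moves to $G_j^{\,b\operatorname{sign}(a_j)}$ with probability $|a_j|/\Lambda$, and otherwise to $o$. Then
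$$V(L^+)-V(L^-)=\Lambda^{-l}B\sum_ja_jG_j.$$
Let $G^-$ move to $L^-$. If the unit is linear, let $G^+$ move to $L^+$. If it is a positive part, let action 1 at $G^+$ lead to $L^+$ and all other actions to $L^-$. The required identity holds in both cases.

Actions differ only at states of this last kind, where the gap is an integer multiple of $\Lambda^{-l}B/k$. Take $\kappa=\Lambda^{-D}$. ∎

**The Instances.** Let $\ell$ be the largest power of two that is at most $S/4$. Under every action, $x_1$ moves to the root of a deterministic binary tree with $\ell$ leaves with probability $p$, and otherwise to $o$. In the tree, action 1 goes left and all other actions go right.

Let $q$ be the law on features that picks one of the seven blocks uniformly, then a uniform member of that block. Each action at a leaf has a *bias* $\beta=(\beta_F)$ with entries in $[-1,1]$. It draws $F\sim q$ and moves to $F^b$ with probability $(1+b\beta_F)/2$, for $b=\pm1$. By Lemma 6, its value is a term common to all leaf actions plus $\kappa B/14$ times its *score*
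$$7\sum_Fq_F\,\beta_F\,F .$$

Action 1 at each leaf is the *default*. It has bias 1 on $F_0$ and 0 elsewhere, so its score is $F_0$. The other leaf actions are called *arms*. Split the arms into two groups, each of size $J=\ell(A-1)/2\gtrsim SA$.

In the null model, every arm has bias zero. In the model $\mathbb P_{u,v,\sigma}$, where $u$ is an arm in group $g$, $v\in\mathcal C$ and $\sigma\in\{\pm1\}^m$, only the arm $u$ is changed. Its biases on the three blocks (6) of group $g$ are, respectively,
$$\eta\,v_iv_{i'}v_{i''},\qquad\sigma_j\sigma_{j'}v_i,\qquad-\theta\,\sigma_j\sigma_{j'} .$$
Its other biases are zero.

**Lemma 7 (Gap and separation).** *There are absolute constants $c_1,c_2\in(0,1]$ such that:*

1. *each $\mathbb P_{u,v,\sigma}$ satisfies (1) for all $W\subseteq[d]$, with gap parameter $c_1B/k$;*
2. *if $u_1,u_2$ lie in groups 1 and 2, then for any models $\mathbb P_{u_1,v^1,\sigma^1}$ and $\mathbb P_{u_2,v^2,\sigma^2}$ there is a task on which every policy has error at least $c_2pB/2$ in one of the two.*

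*Proof.* If $z=0$, all leaf actions tie. Let $z=1$, and put $\alpha=\langle w^g,v\rangle/k$ and $\omega=\langle y^g,\sigma\rangle/m$. The default's score exceeds that of an unbiased arm by $F_0\ge\eta/8$. The score of $u$ minus the default's score is
$$\Delta=\eta(\alpha^3-\theta^3)+\psi\,\omega^2(\alpha-\theta)-(\nu-t)_+/k .$$

If $\nu>t$, then $\psi=0$ and $\Delta\le\eta-1/k=-\eta$.

If $\nu\le t$, then by Lemma 5 the Hamming distance from $w^g$ to $v$ is at most $\gamma k/2$ or more than $\gamma k$. So $\alpha\ge1-\gamma$ or $\alpha<1-2\gamma$. In both cases $|\alpha-\theta|\ge\gamma/2$. Also,
$$\Delta=(\alpha-\theta)\big[\eta(\alpha^2+\alpha\theta+\theta^2)+\psi\,\omega^2\big],$$
and the bracket is at least $3\eta\theta^2/4\ge3\eta/16$.

Thus $|\Delta|\ge3\gamma\eta/32$ whenever $z=1$. Every nonzero gap at a leaf is therefore $\gtrsim B/k$. The leaves take at most two values, which differ by $\kappa B\Delta_+/14$, so the same holds inside the tree. Lemma 6 covers the remaining states. This proves the first claim.

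For the second claim, take the task with $z=1$, $w^g=v^g$ and $y^g=\sigma^g$ for both $g$. Then $\nu=0$, and $\psi=t/k\ge\gamma/4$ for large $k$. In model $g$ we have $\alpha=\omega=1$, so $\Delta\ge3\gamma^2/8$. Hence $u_g$ beats every other leaf action by at least $c_2B$, where $c_2=3\kappa\gamma^2/112$.

Given that it enters the tree, a policy chooses its leaf action with the same law in both models. It therefore chooses one of $u_1,u_2$ with probability at most $1/2$. ∎

The next step is the second-moment method for mixtures (Ingster and Suslina, 2003).

**Lemma 8 (The changed arm is hard to detect).** *Let $n_0=\lfloor k^3/100\rfloor$. Draw $v\in\mathcal C$ and $\sigma$ uniformly and independently, then draw $n_0$ transitions of $u$ under $\mathbb P_{u,v,\sigma}$. Their joint law is within total variation $1/14$ of the law of $n_0$ transitions of an unbiased arm.*

*Proof.* The likelihood ratio of one transition to $F^b$ is $1+b\beta_F$. Let $(v',\sigma')$ be an independent copy, with bias $\beta'$. Put $\alpha=\langle v,v'\rangle/k$ and $\omega=\langle\sigma,\sigma'\rangle/m$. Under the null model,
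$$0\le\mathbb E\big[(1+b\beta_F)(1+b\beta'_F)\big]=1+\tfrac17\big(\eta^2\alpha^3+\omega^2\alpha+\theta^2\omega^2\big)\le e^{\eta^2\alpha^2+\omega^2}.$$

If $\mathbb Ee^{\lambda X}\le e^{\lambda^2a/2}$ for all $\lambda$, then averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{\zeta X^2}\le(1-2\zeta a)^{-1/2}$ for $0\le2\zeta a<1$. This applies to $\alpha$ with $a=4/k$, by Lemma 5, and to $\omega$ with $a=1/m$. The two variables are independent. So the chi-square divergence satisfies
$$1+\chi^2\le\Big(1-\frac{8n_0\eta^2}k\Big)^{-1/2}\Big(1-\frac{2n_0}m\Big)^{-1/2}=\Big(1-\frac{2n_0}{k^3}\Big)^{-1}\le\frac{50}{49}.$$
The total variation distance is at most $\sqrt{\chi^2}/2\le1/14$. ∎

**Proof of Theorem 2.** Take $k_0=\lfloor c_1B/\rho\rfloor$ and $p=3\epsilon/(c_2B)$. For small enough $c$, the integer $k_0$ is large and $p\le1$. By Lemma 7, every model $\mathbb P_{u,v,\sigma}$ satisfies (1).

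Since $k\le B/\rho$ and $B\le B/\rho$, the number of states is at most $2\ell+O(k^7+k^3B)\le S$. We pad with isolated absorbing states. The schedule takes at most $B+\log_2S+O(1)\le H$ steps.

Suppose that an $(\epsilon,1/3)$-PAC algorithm uses $K\le Jn_0/(14p)$ episodes. Under the null model it pulls at most $pK$ arms in expectation. So each group $g$ contains an arm $u_g$ that is pulled more than $n_0$ times with probability at most $1/14$.

Let $\mathsf M_g$ be the law of the output planner under $\mathbb P_{u_g,v,\sigma}$, with $v,\sigma$ uniform. Couple this run with the null run as follows. Use the same internal randomness, and the same transitions at all pairs other than $u_g$. Couple the first $n_0$ transitions of $u_g$ optimally. By Lemma 8, the two runs differ with probability at most $1/14+1/14$. Hence $\mathsf M_1$ and $\mathsf M_2$ are within total variation $2/7$.

Let $\mathcal E_g$ be the set of planners that are $\epsilon$-optimal on all tasks in at least one model $\mathbb P_{u_g,v,\sigma}$. The PAC guarantee gives $\mathsf M_g(\mathcal E_g)\ge2/3$. Since $c_2pB/2>\epsilon$, Lemma 7 shows that $\mathcal E_1$ and $\mathcal E_2$ are disjoint. Thus
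$$\mathsf M_1(\mathcal E_1)-\mathsf M_2(\mathcal E_1)\ge\tfrac13>\tfrac27,$$
which is a contradiction. Therefore
$$K>\frac{Jn_0}{14p}\gtrsim SA\cdot\frac{B^3}{\rho^3}\cdot\frac B\epsilon .\qquad∎$$

## C GENERAL CLASSES AND MDP WITH A SIMULATOR (THEOREMS 3 AND 4)

**Proof of Theorem 3.** Use the same initial state and tree as in Appendix B, with $p=3\epsilon/\rho$. The leaves are reached at a step $h_0\le H/2$. Let $m=\lfloor S/8\rfloor$, and add absorbing states $(i,b)\in[m]\times\{\pm1\}$.

Greedy packing and Hoeffding's inequality give a set $\mathcal D\subseteq\{\pm1\}^m$ of size at least $e^{m/8}$ whose distinct members have inner product at most $m/2$. Put $\eta=8\rho/(H-h_0)$. Action 1 at a leaf moves to a uniform state $(i,b)$. Each arm $u$ has a hidden vector $v_u\in\mathcal D$ and moves to $(i,b)$ with probability $(1+\eta b\,v_{u,i})/(2m)$.

There is one task for each arm $u=(x,a)$ and each $w\in\mathcal D$. It pays:

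- $\mathbf 1\{b=w_i\}$ at state $(i,b)$, at every step;
- $1/2+3\rho$ for action 1 at leaf $x$, and $1/4$ for action 1 at every other leaf, at every step;
- $1/2$ for the arm $u$, at step $h_0$ only.

We check (1). Subtract $(H-h)/2$ from the values of the leaf actions at step $h$. The continuation value of action 1 becomes zero, and that of any arm lies in $[-8\rho,8\rho]$. So an arm with no immediate reward trails action 1 by at least $1/4-8\rho\ge\rho$.

At step $h_0$, the advantage of $u$ over action 1 is $4\rho\langle v_u,w\rangle/m-3\rho$. This equals $\rho$ if $w=v_u$, and is at most $-\rho$ otherwise. All leaves other than $x$ tie, and they trail $x$ by at least $1/4$. Hence (1) holds.

Given that it enters the tree, an $\epsilon$-optimal policy for the task $(u,w)$ pulls $u$ with probability at least $2/3$ if $w=v_u$. Otherwise it does so with probability at most $1/3$. A successful planner therefore determines every $v_u$.

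Draw the vectors $v_u$ independently and uniformly. If the algorithm uses $K$ episodes, some arm $u$ has at most $pK/(2J)$ expected pulls. With probability at least $2/3-1/6=1/2$, the algorithm succeeds and pulls $u$ at most $n_1=\lfloor3pK/J\rfloor$ times. By simulating the other arms, we can thus recover $v_u$ from $n_1$ samples with probability at least $1/2$.

Each sample has Kullback–Leibler divergence at most $\eta^2$ from the uniform law. Fano's inequality gives $n_1\eta^2\ge m/16-\log2\gtrsim S$. Therefore
$$K\gtrsim\frac{JS}{p\eta^2}\gtrsim\frac{H^2S^2A}{\rho\epsilon}.\qquad∎$$

**Proof of Theorem 4.** Normalize to $B=1$. Define $c$ and $U$ as in Appendix A, with $N(x,a)=N$ and $n=(16/\rho)\log(2HSAM/\delta)$. Now $\widehat{\mathbb P}=\widetilde{\mathbb P}$, and the proof of Lemma 2 gives $\Pr(G_3)\ge1-\delta$. Moreover, $U_h\le Hn/N<\rho/32$ everywhere. By Lemma 3, all tables are correct, so every returned policy is optimal.

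For the lower bound, use the instances of Appendix B. An algorithm that makes $T$ simulator calls pulls at most $T$ arms. The proof of Theorem 2, with $T$ in place of $pK$, gives $T>Jn_0/14\gtrsim B^3SA/\rho^3$. ∎
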